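# High-dimensional semi-supervised learning: what unlabeled data can do in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled covariates give efficient inference on a mean as soon as the outcome regression is consistently estimated. The coefficient of determination is more demanding. With $n$ labels and $s$ active covariates among $p$, the usual estimators carry an error of order $s\log(p)/n$. If $s>p^{1/2}$, knowledge of the covariate distribution lowers this error to $p^{1/2}/n$. We show that, under the planted clique conjecture, a feasible estimator needs about $p$ covariate vectors to obtain such a gain. With $p^{1-\epsilon}$ vectors, no polynomial-time estimator improves on the usual rate by more than logarithmic factors, even for Gaussian data whose covariance tends to the identity. With order $p\log n$ vectors, the whole gain is available. The obstacle is computational, since on the same designs exhaustive search needs only about $s^{3/2}$ vectors. We prove corresponding lower bounds for average treatment effects and for the mean of an outcome missing-at-random. The proofs rest on a computational version of the method of moment matching.

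*Keywords*: Coefficient of determination; Computational lower bound; Double-robustness; Planted clique; Unlabeled data.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and $m$ further copies of $X$, and write $N=n+m$. Zhang & Bradic (2022), extending Zhang et al. (2019), asked how far the unlabeled observations improve inference when $p\gg n$. For the mean $\theta=E(Y)$, they showed that any consistent estimate $\hat\beta$ of the population slope $\beta^*$ is enough. Several of their other results involve a second-order remainder. For the explained variance and the coefficient of determination, this remainder is $\|\hat\beta-\beta^*\|_2^2$, of order $s\log(p)/n$ for an $s$-sparse slope. For treatment effects, and for outcomes missing-at-random, it is a product of two estimation errors. Are these remainders necessary, or could a better use of the unlabeled sample remove them?

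The answer is known for very sparse slopes. Cai & Guo (2020) proved that $s\log(p)/n$ is optimal for the explained variance, for every $m$, when $s\le p^{\nu}$ with $\nu<1/2$. Above $p^{1/2}$ it is no longer optimal if the covariance is known, as the rate then becomes $n^{-1/2}+p^{1/2}/n$ (Dicker, 2014; Verzelen & Gassiat, 2018). This is therefore the range in which unlabeled data could change the rate. Verzelen & Gassiat (2018) suggested that, with an unknown covariance, the explained variance is about as hard to estimate as the slope. Their lower bound, like that of Kong & Valiant (2018), concerns dense slopes. We know of no published lower bound that exceeds the known-covariance rate for $p^{1/2}<s<n$.

Our main result determines the best polynomial-time rate, up to logarithmic factors and for every sparsity, under the planted clique conjecture. With $r=\min(s,n)$, the rate is
$$
n^{-1/2}+\frac rn\quad (N\le p^{1-\epsilon}),\qquad\qquad n^{-1/2}+\frac{\min(r,p^{1/2})}{n}\quad (N\ge Cp\log n).
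$$
Thus the estimator of Zhang & Bradic (2022) cannot be substantially improved until the number of covariate vectors approaches the dimension. The case $m=0$ shows that the rate of the scaled Lasso for the noise variance (Sun & Zhang, 2012) is also optimal in polynomial time when $p\ge n^{1+\epsilon}$. No information-theoretic argument can give the first rate, because an exhaustive estimator beats it by a power of $p$.

Reductions from planted clique to sparse principal components were developed by Berthet & Rigollet (2013), Gao et al. (2017) and Brennan et al. (2018). In sparse regression, Kelner et al. (2024) and Buhai et al. (2024) give evidence that prediction is hard for ill-conditioned designs, and Xie & Huang (2026) study computational barriers for testing linear functionals. Our designs are well conditioned, and the signal is easy to detect. We must therefore compare two distributions that both contain a strong signal. Such comparisons have mostly been studied for low-degree polynomials (Kothari et al., 2023; Rush et al., 2023); see Bresler & Jiang (2023) for a reduction. Section 3 develops a tool for this purpose, and §4 applies it to doubly robust estimation.

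## 2. Optimal estimation of the coefficient of determination

### 2.1. From the remainder to its correction

We take $(X,Y)$ to be centered, which can be arranged by differencing pairs of observations. Let $\Sigma=E(XX^{\mathrm T})$, $\beta^*=\Sigma^{-1}E(XY)$ and $\varepsilon=Y-X^{\mathrm T}\beta^*$. The explained variance, the unexplained variance and the proportion of variance explained are
$$
b^2=\beta^{*\mathrm T}\Sigma\beta^*,\qquad \sigma_\varepsilon^2=\sigma_Y^2-b^2,\qquad \mathrm{PVE}=b^2/\sigma_Y^2 .
$$
Fix constants $c_1\ge\kappa>1$. The class $\mathcal P(s,\kappa)$ consists of the laws for which $\|\beta^*\|_0\le s$, the variance $\sigma_Y^2$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and
$$
E\exp(v^{\mathrm T}X+v_0Y)\le\exp\{c_1(\|v\|_2^2+v_0^2)\}\qquad (v\in\mathbb R^p,\ v_0\in\mathbb R).
$$
The regression of $Y$ on $X$ need not be linear.

Split the labeled sample into four equal parts. If $s\log p\le cn$, let $\hat\beta$ be the Lasso fitted on the first part, reduced to its $s$ largest coordinates. Otherwise let $\hat\beta=0$. Let $\hat b_0^2$ be the average of $Y^2-(Y-X^{\mathrm T}\hat\beta)^2$ over the second part. With $h=\beta^*-\hat\beta$, its conditional bias is $-h^{\mathrm T}\Sigma h$.

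The averages $\hat\zeta_1$ and $\hat\zeta_2$ of $X(Y-X^{\mathrm T}\hat\beta)$ over the second and third parts are unbiased for $\Sigma h$. This suggests
$$
\hat b_\Omega^2=\hat b_0^2+\hat\zeta_1^{\mathrm T}\Omega\hat\zeta_2,\qquad R_\Omega^2=\hat b_\Omega^2\Big/\Big(n^{-1}\sum_{i=1}^nY_i^2\Big),
$$
where $\Omega$ is a substitute for $\Sigma^{-1}$, built from the covariates of the fourth part and the unlabeled sample.

**Proposition 1.** *Let $\eta=\min\{1,s\log(p)/n\}$. The following hold uniformly over $\mathcal P(s,\kappa)$ as $n,p\to\infty$.*

*(a) With $\Omega=0$, $R^2_\Omega-\mathrm{PVE}=O_P(n^{-1/2}+\eta)$.*

*(b) If $N\ge Cp\log n$, a matrix $\Omega$ computable in polynomial time gives*
$$R^2_\Omega-\mathrm{PVE}=O_P\{(n^{-1}\log n)^{1/2}+p^{1/2}/n\}.$$

*(c) If $N\le p$ and $\kappa\le6/5$, a matrix $\Omega$ found by a search over supports gives*
$$R^2_\Omega-\mathrm{PVE}=O_P\{p^{1/2}/n+\eta\,(sp)^{1/2}(\log p)^{5/2}/N\}.$$

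Part (a) is the rate of Cai & Guo (2020) and Zhang & Bradic (2022). Part (b) uses polynomial approximation of the inverse, as in Kong & Valiant (2018). Part (c) is included to show that the lower bound below is a computational one.

### 2.2. A lower bound in polynomial time

Let $n$, $m$, $s$ and $k\le p^{1/2}$ be integer functions of $p$, computable in polynomial time. Procedures may be randomized and may use these values. Polynomial time means time polynomial in $N+p$. As is customary for reductions to Gaussian models, real arithmetic and draws from explicit univariate densities have unit cost; see Ma & Wu (2015) on discretization.

*Condition 1.* Consider testing the Erdős–Rényi graph $G(p,1/2)$ against the same graph with a clique planted on $2k$ uniformly chosen vertices. For every polynomial-time test, the sum of the two error probabilities has a positive lower limit as $p\to\infty$.

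The planted clique conjecture implies Condition 1 for every $k=o(p^{1/2})$. Define
$$
\alpha=\frac{k^2}{40\,p\log^2p},\qquad K=\Big\lceil\frac{40\log p}{\log(p/N)}\Big\rceil,\qquad \ell=\Big(\frac\alpha{22}\Big)^{2K}. \tag{1}
$$
Let $\mathcal G(s)$ be the class of centered Gaussian laws with $\sigma_Y^2=1$, $\|\beta^*\|_0\le s$ and $\|\Sigma-I\|\le\alpha$ in operator norm. Since $\alpha\to0$, it is contained in $\mathcal P(s,\kappa)$ for all large $p$.

**Theorem 1.** *Let Condition 1 hold, and let $N\le p/10$. There is an absolute constant $c>0$ such that every polynomial-time estimator $\hat R^2$ satisfies, for all large $p$,*
$$
\sup_{P\in\mathcal G(s)}\mathrm{pr}\Big\{|\hat R^2-\mathrm{PVE}|\ge c\Big(n^{-1/2}+\ell\,\frac{\min(s,n)}n\Big)\Big\}\ge\frac14 .
$$
*The same holds for $b^2$ and for $\sigma_\varepsilon^2$.*

For $k=\lfloor p^{1/2}/\log p\rfloor$ and large $p$, we have $\alpha/22\ge(\log p)^{-5}$, and hence
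$$
\ell\ge(\log p)^{-410\log (p)/\log(p/N)}.
$$
Combining this with Proposition 1 and Lemma S.5 gives the following.

**Corollary 1.** *Let Condition 1 hold with $k=\lfloor p^{1/2}/\log p\rfloor$. Fix $\epsilon>0$, and let $r=\min(s,n)$. Up to logarithmic factors, the following hold for estimation of $\mathrm{PVE}$ over $\mathcal P(s,\kappa)$.*

*(a) If $N\le p^{1-\epsilon}$, the best polynomial-time rate is $n^{-1/2}+r/n$.*

*(b) If $N\ge Cp\log n$, the best polynomial-time rate is $n^{-1/2}+\min(r,p^{1/2})/n$. This is also the minimax rate when $\Sigma$ is known.*

*(c) If $r\ge p^{1/2+\epsilon}$ and $N\le p(\log p)^{-820/\epsilon}$, every polynomial-time estimator misses the rate in (b) by a factor of at least $p^{\epsilon/2}$.*

When $p^{1/2+\epsilon}\le s\le n$, a polynomial-time estimator thus needs $p$ covariate vectors, up to logarithms, to act as though it knew $\Sigma$. By Proposition 1(c), exhaustive search needs only $s^{3/2}(\log p)^{7/2}$ when this is less than $p$ and $\kappa\le 6/5$. For example, let $s=n=p^{0.6}$ and $N=p^{0.95}$. Exhaustive search has error $O_P(p^{-0.1})$, whereas every polynomial-time estimator has error at least an inverse power of $\log p$. Raising $N$ to $p^{1.01}$ makes the error $O_P(p^{-0.1})$ attainable in polynomial time.

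If Condition 1 is assumed only for $k=\lfloor p^{1/2-\epsilon'}\rfloor$, for every $\epsilon'>0$, then Corollary 1(a) holds up to an arbitrarily small power of $p$, because $K$ is bounded. Our results leave open the exact logarithmic factors and the rate within a polylogarithmic window around $N=p$.

Theorem 1 also bears on the mean. Zhang & Bradic (2022) show that unlabeled data lower the asymptotic variance for $\theta$ by $(1-\tau)b^2$, where $\tau=\lim n/N$. When $N\le p^{1-\epsilon}$, a feasible procedure cannot assess this gain at a polynomial rate using substantially fewer labels than it takes to learn the slope.

## 3. Beyond detection: moment matching in polynomial time

A classical route to lower bounds for functionals uses two priors with equal moments (Lepski et al., 1999; Cai & Low, 2011). It requires the two mixtures to be close in total variation. We show that matching moments can defeat every polynomial-time test without such closeness.

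Let $d=\lfloor p/2\rfloor$. Let $\omega$ be observed side information that determines vectors $\nu\in\mathbb R^N$ and $w\in[0,\alpha/2]^N$, and suppose that $(\omega,\nu,w)$ can be sampled in polynomial time. In our applications $\omega$ consists of outcomes and treatment or labeling indicators. Independently, draw $a$ from a law $\pi$ on $[\alpha/2,\alpha]$, and let $u=k^{-1/2}1_S$ for a uniformly chosen $k$-subset $S$ of $\{1,\dots,d\}$. Given these, draw independently
$$
X_i\sim \mathcal N\{\nu_iu,\ I_d+(a-w_i)uu^{\mathrm T}\}\qquad(i=1,\dots,N). \tag{2}
$$
Denote the law of $(\omega,X_1,\dots,X_N)$ by $Q_\pi$.

**Theorem 2.** *Let Condition 1 hold. Let $\pi_0$ and $\pi_1$ be laws on $[\alpha/2,\alpha]$ that can be sampled in polynomial time and have equal moments of orders $1,\dots,K-1$. Then every polynomial-time test $\phi$ satisfies*
$$
|E_{Q_{\pi_1}}(\phi)-E_{Q_{\pi_0}}(\phi)|\le2p^{-2}
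$$
*for all large $p$ at which $40\log p\le N\le p/10$ and $\mathrm{pr}(\|\nu\|_2^2>10\alpha k)\le p^{-3}$.*

The strength of the theorem is the polynomially small bound, which can be summed over many spikes. A comparison of each $Q_\pi$ with pure noise would not give it. Indeed, the statistic $\|\sum_i\nu_iX_i\|_2^2$ has an advantage against noise of order $\|\nu\|_2^2/p^{1/2}$, which is only logarithmically small in the setting of Corollary 1.

To prove Theorem 1, we combine about $r/k$ spikes with disjoint supports and change their strengths from $\pi_0$ to $\pi_1$ one at a time. A spike of strength $a$ contributes a multiple of $1/(1+a)$ to $b^2$. This function is not a polynomial, so $b^2$ changes although no polynomial-time test notices.

Changing one component at a time is the hybrid argument of Goldwasser & Micali (1984). Amplification of small advantages for planted clique was studied by Hirahara & Shimizu (2024). The idea of removing the low-degree part of a test and then shrinking its null variance with a noise operator is due to Nagda & Raghavendra (2025). In our proof, matching moments removes the low-degree part. The shrinkage comes from averaging over random maps from $d-1$ rows to $N$ rows, a variant of the random rotations of Brennan et al. (2018). That step is where $N<p$ is used.

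## 4. Treatment effects and outcomes missing-at-random

We consider two models. In both, $\mathrm{cov}(X)$ has eigenvalues in $[1/\kappa,\kappa]$. The outcome follows a linear model with an $s$-sparse slope and independent Gaussian errors of variance at most one. A binary variable follows a logistic model in $X$ with an $s$-sparse slope.

In the model $\mathcal D(s)$, the binary variable is a treatment $D$, observed for all $N$ units, while $Y$ is observed for the first $n$. We require $1/4\le\mathrm{pr}(D=1\mid X)\le3/4$ and $E(Y\mid X,D)=\beta_0+\delta D+X^{\mathrm T}\beta$. The target is the average treatment effect $\delta$.

In the model $\mathcal M(s)$, the binary variable is a labeling indicator $T$, and we observe $N$ copies of $(X,T,TY)$. We require $Y\perp T\mid X$ and $n/(2N)\le\mathrm{pr}(T=1\mid X)\le2n/N$. The target is $\theta=E(Y)$.

**Theorem 3.** *Let Condition 1 hold, let $N\le p/10$, and suppose that $r=\min(s,n)$ satisfies $\ell r\ge p^{1/2}$. Every polynomial-time estimator $\hat\delta$ satisfies, for all large $p$,*
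$$
\sup_{P\in\mathcal D(s)}\mathrm{pr}\big\{|\hat\delta-\delta|\ge\ell r/(nN)^{1/2}\big\}\ge1/4 .
$$
*If also $m\ge n$, every polynomial-time estimator $\hat\theta$ satisfies, for all large $p$,*
$$
\sup_{P\in\mathcal M(s)}\mathrm{pr}\big\{|\hat\theta-\theta|\ge\ell r/(4n)\big\}\ge1/4 .
$$

At the Lasso rates, the products of errors in Theorem 6 of Zhang & Bradic (2022) and in their missing-at-random extension are $s\log(p)/(nN)^{1/2}$ and $s\log(p)/n$. Take $k$ as in Corollary 1, $N\le p^{1-\epsilon}$ and $p^{1/2+\epsilon}\le s\le n$. Theorem 3 then matches both products up to logarithms. In this range, no polynomial-time bias correction, of any order, lowers either remainder by a power of $p$.

## Supplementary material

### A. Notation

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $G,G',G''$ denote independent arrays of independent standard normal variables. Constants $c$ and $C$ may change between lines, and $p$ is taken large. For a $d_1\times d_2$ array, we use the bound (Davidson & Szarek, 2001)
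$$
\mathrm{pr}(\|G\|>d_1^{1/2}+d_2^{1/2}+x)\le e^{-x^2/2}. \tag{A.1}
$$

### B. Proofs of main results

#### B.1. Auxiliary lemmas

**Lemma S.1.** *Let $f$ take values in $[0,1]$, with $E f(G)>0$, and let $F(x)=Ef(x/2+3^{1/2}G'/2)$. Then $E\{1/F(G)\}\le\{Ef(G)\}^{-2}$.*

*Proof.* Let $U_\rho f(x)=Ef\{\rho x+(1-\rho^2)^{1/2}G'\}$. The reverse hypercontractive inequality of Borell (1982) states that $\|U_\rho f\|_{q}\ge\|f\|_{q'}$ under the Gaussian measure whenever $f\ge0$, $q<q'<1$ and $\rho^2\le(1-q')/(1-q)$. Take $q=-1$ and $q'=\rho=1/2$, and use $f^{1/2}\ge f$. □

**Lemma S.2.** *Let $V$ be a $(d-1)\times d$ standard Gaussian array. For an $N\times(d-1)$ matrix $A$ with $\|A\|\le1$ and a square-integrable function $f$ of an $N\times d$ standard Gaussian array, let*
$$
\mathcal T_Af(V)=E[f\{AV+(I-AA^{\mathrm T})^{1/2}G\}\mid V].
$$
*Let $f=\sum_jf_j$ be the expansion of $f$ by Hermite degree. Then $\mathcal T_Af_j$ has Hermite degree exactly $j$ in $V$, or is zero, and is a homogeneous polynomial of degree $j$ in the entries of $A$. For any two such matrices,*
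$$
|E(\mathcal T_Af_j\cdot \mathcal T_{A'}f_j)|\le\|AA'^{\mathrm T}\|^jE(f_j^2).
$$

*Proof.* This is second quantization (Janson, 1997, Ch. 4). Write $f_j=\langle F_j,H_j\rangle$, where $H_j$ is the Hermite tensor of order $j$ and $F_j$ is a symmetric tensor, so that $E(f_j^2)=j!\langle F_j,F_j\rangle$. For $W=AV+(I-AA^{\mathrm T})^{1/2}G$ and every $N\times d$ matrix $x$,
$$
E\{\exp(\langle x,W\rangle-\|x\|_F^2/2)\mid V\}=\exp(\langle A^{\mathrm T}x,V\rangle-\|A^{\mathrm T}x\|_F^2/2).
$$
Comparing coefficients gives $\mathcal T_Af_j=\langle(A^{\mathrm T}\otimes I_d)^{\otimes j}F_j,H_j(V)\rangle$. The expectation in the statement therefore equals $j!\langle F_j,(AA'^{\mathrm T}\otimes I_d)^{\otimes j}F_j\rangle$. □

**Lemma S.3.** *Let $\mu=1/(2\log p)$. Suppose that a polynomial-time test $\psi$ on $d\times d$ matrices satisfies, for infinitely many $p$ and all $k$-subsets $R$ and $S$,*
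$$
\mathrm{pr}\{\psi(G)=1\}\le p^{-15},\qquad \mathrm{pr}\{\psi(\mu1_R1_S^{\mathrm T}+G)=1\}\ge p^{-3}. \tag{B.1}
$$
*Then Condition 1 fails.*

*Proof.* We first raise the power of $\psi$ and then pass to graphs.

*Part 1.* Given $Z$, apply $\psi$ to $Z/2+3^{1/2}G'/2$ for $p^8$ independent draws of $G'$, and reject if any run rejects. Call this test $\psi'$. If $Z=G$, it rejects with probability at most $p^{-7}$.

If $Z=2\mu1_R1_S^{\mathrm T}+G$, apply Lemma S.1 to $f(x)=\mathrm{pr}\{\psi(\mu1_R1_S^{\mathrm T}+x)=1\}$. One run rejects with conditional probability $F(G)$, and $E\{1/F(G)\}\le p^6$. By Markov's inequality, $F(G)\ge p^{-7}$ with probability at least $1-1/p$. Thus $\psi'$ has power at least $1-1/p-e^{-p}$.

*Part 2.* We convert edges to Gaussian variables by a device of Ma & Wu (2015). Let $\varphi$ be the standard normal density, and let $q_1$ be the density of $\mathcal N(2\mu,1)$ conditioned to be at most $(\log p)/2$. Then $q_1/\varphi\le e^{1/2}\{1+o(1)\}\le2$, so $q_0=2\varphi-q_1$ is a density.

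Given a graph on $p$ vertices, choose two disjoint sets of $d$ vertices at random and form the adjacency matrix between them. Independently replace each one by a draw from $q_1$ and each zero by a draw from $q_0$, and apply $\psi'$. Repeat this $p$ times, and reject if any repetition rejects.

Under $G(p,1/2)$, each matrix is exactly standard Gaussian, so the level is at most $p^{-6}$. Under the alternative, the two sets cover the clique with probability at least $1-2k/p$. The number of clique vertices in the first set is then hypergeometric with mode $k$. Each repetition therefore splits the clique evenly with probability at least $(1-2k/p)/(2k+1)$, and some repetition does so with probability tending to one.

Condition on the clique and on all the chosen sets, and consider the first even split. Its matrix is within total variation $k^2\,\mathrm{pr}\{\mathcal N(2\mu,1)>(\log p)/2\}=o(1)$ of $2\mu1_R1_S^{\mathrm T}+G$. Both error probabilities thus tend to zero along a subsequence. □

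**Lemma S.4.** *Let $g=(\alpha/22)^K$. There are laws $\pi_0,\pi_1$ as in Theorem 2 with*
$$
\int(1+a)^{-1}\,d(\pi_0-\pi_1)(a)\ge g .
$$

*Proof.* Put $x_l=\alpha/2+\alpha l/(2K)$ for $l=0,\dots,K$. Give $x_l$ mass $2^{1-K}\binom Kl$, under $\pi_0$ for even $l$ and under $\pi_1$ for odd $l$. A $K$th difference annihilates polynomials of degree below $K$, so the moments agree. The integral equals
$$
2^{1-K}K!\,\{\alpha/(2K)\}^K\Big/\prod_{l=0}^K(1+x_l).
$$
Since $K!\ge(K/e)^K$ and $1+x_l\le2$, this is at least $\{\alpha/(8e)\}^K\ge g$. □

**Lemma S.5.** *For every $m$ and every estimator, with no limit on time,*
$$
\sup_{P\in\mathcal G(s):\,\Sigma=I}\mathrm{pr}\big[|\hat R^2-\mathrm{PVE}|\ge c\{n^{-1/2}+\min(r,p^{1/2})/n\}\big]\ge1/4 .
$$

*Proof.* This is a form of Proposition 2.4 of Verzelen & Gassiat (2018). Let $P_\beta$ be the Gaussian law with $\Sigma=I$, $\sigma_Y^2=1$ and slope $\beta$. The law of the unlabeled sample does not depend on $\beta$.

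Take $\beta=(8n)^{-1/2}1_S$, with $S$ uniform among sets of size $j=\lfloor\min(r,p^{1/2})\rfloor$, so that $\mathrm{PVE}=j/(8n)$. Let $\beta'$ be an independent copy. The chi-squared divergence of the mixture from $P_0^n$ satisfies
$$
1+\chi^2=E(1-\beta^{\mathrm T}\beta')^{-n}\le E\exp(|S\cap S'|/4)\le\exp\{j^2(e^{1/4}-1)/p\}<2 .
$$
The total variation is therefore below $1/2$, which gives the second term. For the first term, compare the slopes $e_1/2$ and $(1/2+cn^{-1/2})e_1$. The Kullback–Leibler divergence between the two samples is $O(c^2)$. □

#### B.2. Proofs of the main results

*Proof of Theorem 2.* Suppose that the conclusion fails. After replacing $\phi$ by $1-\phi$ if necessary, $E_{Q_{\pi_1}}(\phi)-E_{Q_{\pi_0}}(\phi)>2p^{-2}$ for infinitely many admissible $p$. We construct a test satisfying (B.1).

*Part 1. Simulating (2).* Given a $d\times d$ matrix $Z$, permute its columns at random. Multiply it on the left by a fixed orthogonal matrix whose first row is $d^{-1/2}(1,\dots,1)$. Call the first row of the result $y^{\mathrm T}$ and the remaining rows $V$.

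If $Z=G$, then $y$ and $V$ are independent and standard Gaussian. If $Z=\mu1_R1_S^{\mathrm T}+G$, then, apart from such noise, they equal $t^{1/2}u$ and $\lambda vu^{\mathrm T}$. Here $u$ is distributed as in (2), $v$ is a unit vector determined by $R$, and
$$
t=\mu^2k^3/d\ge20\alpha k,\qquad \lambda^2=\mu^2k^2(1-k/d)\ge18\alpha d. \tag{B.2}
$$

Draw $(\omega,\nu,w)$, and replace $\nu$ by zero if $\|\nu\|_2^2>10\alpha k$. Draw an $N\times(d-1)$ standard Gaussian array $\Xi$, and replace it by zero if $\|\Xi\|>3d^{1/2}$. For $a\in[\alpha/2,\alpha]$, define
$$
\Lambda_a=\mathrm{diag}\{(a-w_i)^{1/2}\},\qquad A_a=2^{1/2}\lambda^{-1}\Lambda_a\Xi .
$$
By (B.2), $2\|\nu\|_2^2\le t$ and $\|A_a\|\le1$. We may therefore set
$$
W=(2/t)^{1/2}\nu y^{\mathrm T}+(I-2\nu\nu^{\mathrm T}/t)^{1/2}G',\qquad W_a=A_aV+(I-A_aA_a^{\mathrm T})^{1/2}G'',
$$
and $\mathbf X_a=2^{-1/2}(W+W_a)$. Define
$$
\Delta(y,V)=\int E\{\phi(\omega,\mathbf X_a)\mid y,V\}\,d(\pi_1-\pi_0)(a)\in[-1,1].
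$$

*Part 2. The alternative.* Given $(\omega,\Xi,u)$, the matrix $\mathbf X_a$ is $(\nu+\Lambda_a\Xi v)u^{\mathrm T}$ plus a standard Gaussian array. Without the two replacements, $\Xi v\sim\mathcal N(0,I_N)$, and the rows of such a matrix follow (2). By (A.1), a replacement occurs with probability at most $p^{-3}+e^{-d/2}$. Hence $E(\Delta)\ge p^{-2}$. Since $\Delta\le1$,
$$
\mathrm{pr}(\Delta\ge p^{-2}/2)\ge p^{-2}/2. \tag{B.3}
$$

*Part 3. The null.* Now $(\omega,W)$ is independent of $V$. Condition on it, and let $f(x)\in[0,1]$ be the probability that $\phi$ returns one on input $\{\omega,2^{-1/2}(W+x)\}$. By Jensen's inequality, it suffices to bound the second moment of
$$
\Delta_f(V)=\int E_\Xi\{\mathcal T_{A_a}f(V)\}\,d(\pi_1-\pi_0)(a)
$$
uniformly in $f$ and $w$.

By Lemma S.2, $E_\Xi(\mathcal T_{A_a}f_j)$ is a homogeneous polynomial of degree $j$ in the numbers $(a-w_i)^{1/2}$. The law of $\Xi$ is unchanged when any one row changes sign, so only even powers of each of these numbers occur. The expression is thus a polynomial in $a$ of degree at most $j/2$. Since the moments of $\pi_0$ and $\pi_1$ agree, all terms with $j<2K$ vanish from $\Delta_f$.

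To bound the remaining terms, fix $a$ and let $A,A'$ be independent copies of $A_a$. Lemma S.2 and $\sum_jE(f_j^2)\le1$ give
$$
E_V\Big\{E_\Xi\sum_{j\ge2K}\mathcal T_{A}f_j\Big\}^2=\sum_{j\ge2K}E(\mathcal T_Af_j\cdot\mathcal T_{A'}f_j)\le E\|AA'^{\mathrm T}\|^{2K}.
$$
By (B.2), $\|AA'^{\mathrm T}\|\le\|\Xi A'^{\mathrm T}\|/(3d^{1/2})$, where we may use the untruncated $\Xi$. Given $A'$, the matrix $\Xi A'^{\mathrm T}$ is distributed as an $N\times N$ standard Gaussian array times the contraction $(A'A'^{\mathrm T})^{1/2}$. So (A.1) gives $\|AA'^{\mathrm T}\|^2\le N/d$, except with probability $e^{-N/2}\le p^{-20}$. On the exceptional event the norm is still at most one.

Since $N\le p/10$, we have $N/d\le(N/p)^{1/2}$, and (1) gives $(N/d)^K\le p^{-20}$. The measure $\pi_1-\pi_0$ has total mass at most two in absolute value. Therefore
$$
E(\Delta^2)\le4\{(N/d)^K+e^{-N/2}\}\le8p^{-20}. \tag{B.4}
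$$

*Part 4. The test.* Given $(y,V)$, run the simulation and $\phi$ once with $a\sim\pi_1$ and once with $a\sim\pi_0$, and subtract the outputs. Let $\hat\Delta$ be the average of $p^5$ independent repetitions. By Hoeffding's inequality, $|\hat\Delta-\Delta|\le p^{-2}/8$ except with probability $2e^{-p/128}$.

Let $\psi$ reject when $\hat\Delta\ge p^{-2}/4$. It runs in polynomial time. By (B.4), its level is at most $512p^{-16}+2e^{-p/128}\le p^{-15}$. By (B.3), its power is at least $p^{-3}$ for every $R$ and $S$. Lemma S.3 now contradicts Condition 1. □

*Proof of Theorem 1.* On $\mathcal G(s)$ we have $\mathrm{PVE}=b^2=1-\sigma_\varepsilon^2$, so we consider $b^2$. Lemma S.5 gives the term $n^{-1/2}$. It also gives the term $\ell r/n$ when $\ell r<p^{1/2}$. It remains to treat those $p$ for which $\ell r\ge p^{1/2}$.

*Part 1. A family of regressions.* Let $B=\lfloor r/k\rfloor$ and $\gamma^2=\alpha k/n$. With $g$ as in Lemma S.4, we have $\ell=g^2$, and
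$$
n\ge p^{1/2},\qquad k\le n/4,\qquad Bg^2\ge1/2,\qquad \alpha r/(2n)\le B\gamma^2\le\alpha. \tag{B.5}
$$
Let $u_1,\dots,u_B$ be the normalized indicators of disjoint $k$-subsets of $\{1,\dots,p\}$, and let $a_1,\dots,a_B\in[\alpha/2,\alpha]$. Consider the centered Gaussian law with
$$
\Sigma=I+\sum_{l=1}^Ba_lu_lu_l^{\mathrm T},\qquad E(XY)=\gamma\sum_{l=1}^Bu_l,\qquad\sigma_Y^2=1. \tag{B.6}
$$
The $u_l$ are orthonormal, so
$$
\beta^*=\gamma\sum_l\frac{u_l}{1+a_l},\qquad b^2=\gamma^2\sum_l\frac1{1+a_l}\le\alpha .
$$
Thus the law exists, $\|\beta^*\|_0=Bk\le s$, and the law belongs to $\mathcal G(s)$.

Take $\pi_0,\pi_1$ from Lemma S.4. For $j=0,\dots,B$, let $\mathbb H_j$ be the law of the whole sample under the following prior. The supports are uniformly random, and the strengths are independent, with $j$ drawn from $\pi_1$ and $B-j$ from $\pi_0$.

*Part 2. An accurate estimator separates $\mathbb H_0$ from $\mathbb H_B$.* Suppose that, for infinitely many of these $p$, a polynomial-time estimator satisfies
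$$
\mathrm{pr}(|\hat b^2-b^2|\ge\ell r/n)\le1/3 \tag{B.7}
$$
under every law (B.6). The prior means of $b^2$ under $\mathbb H_0$ and $\mathbb H_B$ differ by at least $gB\gamma^2$. By Chebyshev's inequality, $b^2$ is within $gB\gamma^2/4$ of its prior mean except with probability $16\alpha^2/(Bg^2)=o(1)$. Also $\ell r/n\le gB\gamma^2/4$, by (B.5) and $g\le\alpha/22$.

Let $\phi_0$ reject when $\hat b^2$ is below the midpoint of the two prior means. Then
$$
E_{\mathbb H_B}(\phi_0)-E_{\mathbb H_0}(\phi_0)\ge1/3-o(1). \tag{B.8}
$$

*Part 3. From many spikes to one.* In (2), let $\omega=(Y_1',\dots,Y_n')$ have independent $\mathcal N(0,1/2)$ entries. Set $\nu_i=2\gamma Y_i'$ and $w_i=2\gamma^2$ for $i\le n$, and $\nu_i=w_i=0$ for $i>n$. By (B.5), $w_i\le\alpha/2$. Moreover, $\|\nu\|_2^2$ is distributed as $2\alpha k\chi_n^2/n$, so it exceeds $10\alpha k$ with probability at most $e^{-cn}$. The hypotheses of Theorem 2 hold.

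Write $X_i'$ for the vectors in (2). Given $(u,a)$, all of them have law $\mathcal N(0,I_d+auu^{\mathrm T})$. For $i\le n$, the pair $(X_i',Y_i')$ is jointly Gaussian with $E(X_i'Y_i')=\gamma u$.

We complete such a sample as follows. Draw $J$ uniformly from $\{1,\dots,B\}$. Draw $J-1$ strengths from $\pi_1$ and $B-J$ from $\pi_0$. Assign them to disjoint $k$-subsets of $p-d$ new coordinates, which is possible because $Bk\le N\le p/10$. Draw independent Gaussian pairs $(X_i'',Y_i'')$ as in (B.6) with these $B-1$ spikes, but with $\mathrm{var}(Y_i'')=1/2$. This law exists since $B\gamma^2<1/2$. Set $X_i=(X_i',X_i'')$ for all $i$ and $Y_i=Y_i'+Y_i''$ for $i\le n$. Finally, apply one uniformly random permutation to the $p$ coordinates.

Given $J$, the completed sample has law $\mathbb H_J$ if the input has law $Q_{\pi_1}$, and law $\mathbb H_{J-1}$ if the input has law $Q_{\pi_0}$. Let $\phi$ apply $\phi_0$ to the completed sample. Averaging over $J$ gives a telescoping sum, so by (B.8),
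$$
E_{Q_{\pi_1}}(\phi)-E_{Q_{\pi_0}}(\phi)=B^{-1}\{E_{\mathbb H_B}(\phi_0)-E_{\mathbb H_0}(\phi_0)\}\ge1/(4p).
$$
This contradicts Theorem 2, so (B.7) fails for all large $p$. □

*Proof of Theorem 3.* Let $(X^0,Y^0)$ follow (B.6). Write $Y^0=\beta^{*\mathrm T}X^0+\varepsilon$ and $\zeta=\gamma\sum_lu_l$. Then $\Sigma^{-1}\zeta=\beta^*$ and $\zeta^{\mathrm T}\beta^*=b^2$.

*Part 1. The treatment effect.* Let $D$ be an independent fair binary variable, and let $\rho=(n/N)^{1/2}$. Set $X=X^0+\rho(D-1/2)\zeta$ and $Y=Y^0$. Then
$$
Y=\beta^{*\mathrm T}X-\rho b^2(D-1/2)+\varepsilon,\qquad \mathrm{logit}\,\mathrm{pr}(D=1\mid X)=\rho\beta^{*\mathrm T}X,
$$
so $\delta=-\rho b^2$.

In Part 3 of the preceding proof, include $D_1,\dots,D_N$ in $\omega$ and add $\rho\gamma(D_i-1/2)$ to $\nu_i$. This increases $\|\nu\|_2$ by at most $(\alpha k)^{1/2}/2$, so Theorem 2 still applies. In the completion, add the same multiple of each simulated $u_l$ to $X_i''$. The rest of that proof is unchanged and excludes (B.7) for this model.

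*Part 2. The mean.* Let $T$ be an independent binary variable with mean $n/N$. Set $X=X^0+T\zeta$ and $Y=Y^0-(1-T)b^2$. Then
$$
Y=\beta^{*\mathrm T}X-b^2+\varepsilon,\qquad\mathrm{logit}\,\mathrm{pr}(T=1\mid X)=\log(n/m)-b^2/2+\beta^{*\mathrm T}X,
$$
and $\theta=-(m/N)b^2$, where $m/N\ge1/2$. The observed outcomes are $TY=TY^0$.

Take $\omega=(T_i,T_iY_i')_{i\le N}$, $\nu_i=\gamma T_i(2Y_i'+1)$ and $w_i=2\gamma^2T_i$. Except with probability $e^{-n/3}$, there are at most $2n$ labels. Each $(2Y_i'+1)^2$ is sub-exponential with mean three, so $\mathrm{pr}(\|\nu\|_2^2>10\alpha k)\le2e^{-cn}$. In the completion, add $\gamma T_i$ times each simulated $u_l$ to $X_i''$. Again (B.7) is excluded.

*Part 3. Overlap.* In each model, condition the law on $|\beta^{*\mathrm T}X|\le1/2$. Given the binary variable, $\beta^{*\mathrm T}X$ is normal, with absolute mean and variance at most $b^2\le1/(40\log^2p)$. The excluded event therefore has probability at most $2\exp(-\log^2p)$.

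Conditioning preserves all conditional laws given $X$, and hence preserves $\delta$. It changes the law of the sample in total variation, the covariance of $X$, and $\theta$ by less than any fixed power of $1/p$. By the two logit formulas, the conditioned laws lie in $\mathcal D(s)$ and $\mathcal M(s)$. If either conclusion failed for infinitely many $p$, then $-\hat\delta/\rho$ or $-N\hat\theta/m$ would satisfy (B.7), which is impossible. □

*Proof of Proposition 1.* We derive one expansion and then choose $\Omega$.

*Part 1.* Suppose that $s\log p\le cn$. Since $E(X\varepsilon)=0$, Bernstein's inequality bounds the largest coordinate of the empirical mean of $X\varepsilon$ by $C\{\log(p)/n\}^{1/2}$, with probability tending to one. The restricted eigenvalue condition also holds with probability tending to one (Rudelson & Zhou, 2013). The Lasso bound of Bickel et al. (2009), with a penalty of this order, uses only these two facts. Keeping the $s$ largest coordinates at most doubles the error. Hence $h$ is $2s$-sparse and $\|h\|_2^2=O_P(\eta)$. This also holds when $\hat\beta=0$, because $\|\beta^*\|_2\le\kappa$.

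Given $\hat\beta$, the vectors $\hat\zeta_1,\hat\zeta_2$ are independent of each other and of $\Omega$. They have mean $\Sigma h$ and covariance of norm $O_P(1/n)$. Therefore
$$
\hat b^2_\Omega-b^2=-h^{\mathrm T}(\Sigma-\Sigma\Omega\Sigma)h+O_P\Big(\frac{1+\|\Omega\Sigma h\|_2+\|\Omega^{\mathrm T}\Sigma h\|_2}{n^{1/2}}+\frac{\|\Omega\|_F}n\Big). \tag{B.9}
$$
Estimating $\sigma_Y^2$ adds $O_P(n^{-1/2})$. Taking $\Omega=0$ proves (a).

*Part 2.* Divide the remaining covariates into $L=\lceil\kappa^2\log n\rceil$ batches of size $M\asymp N/L$, with second-moment matrices $\hat\Sigma_l$. Let $\Gamma=I-\Sigma/\kappa$, $\hat\Gamma_l=I-\hat\Sigma_l/\kappa$ and
$$
\Omega=\kappa^{-1}\sum_{l=0}^{L-1}\hat\Gamma_l\cdots\hat\Gamma_1,
$$
where the empty product is $I$. Then $E(\Omega)=\Sigma^{-1}(I-\Gamma^L)$ and $\|\Gamma\|^L\le1/n$. If $M/p$ exceeds a large constant, there is a constant $q<1$ such that, for fixed $x$,
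$$
E\|\hat\Gamma_lx\|_2^2\le\{(1-\kappa^{-2})^2+Cp/M\}\|x\|_2^2\le q^2\|x\|_2^2 .
$$
It follows that $E\|\Omega x\|_2^2$ and $E\|\Omega^{\mathrm T}x\|_2^2$ are at most $C\|x\|_2^2$, and that $E\|\Omega\|_F^2\le Cp$. Moreover,
$$
x^{\mathrm T}(\hat\Gamma_l\cdots\hat\Gamma_1-\Gamma^l)x=\sum_{j=1}^lx^{\mathrm T}\Gamma^{l-j}(\hat\Gamma_j-\Gamma)\hat\Gamma_{j-1}\cdots\hat\Gamma_1x
$$
has $L_2$ norm at most $Clq^{l-1}M^{-1/2}\|x\|_2^2$. Sum over $l$ and take $x=\Sigma h$. The first term in (B.9) is $O_P(M^{-1/2}+n^{-1})$, which proves (b).

*Part 3.* Let $L=\lceil\log_2p\rceil$, and form $2L$ batches of size $M\asymp N/L$. If $N/L$ is at most a constant multiple of $s\log p$, then (a) implies the claim. We may thus assume $s\log p\le M\le p$.

Let $|H|_s=\sup|x^{\mathrm T}Hv|$, where $x$ and $v$ range over $2s$-sparse unit vectors. For a fixed matrix $H$ and one batch, Bernstein's inequality, a net on each pair of supports, and Theorem 4.6.1 of Vershynin (2018) give, with probability at least $1-C/p$,
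$$
|(\hat\Sigma-\Sigma)H|_s\le C\{s\log(p)/M\}^{1/2}\sup_v\|Hv\|_2,\qquad\|\hat\Sigma\|\le Cp/M .
$$
Taking $H=I$ shows that $\|\hat\Sigma v\|_2^2\le\|\hat\Sigma\|\,v^{\mathrm T}\hat\Sigma v\le Cp/M$ for all such $v$. Now take two fresh batches and a fixed $\Omega$ with $\|\Omega\|\le4$. Since
$$
\hat\Sigma\Omega\hat\Sigma'-\Sigma\Omega\Sigma=(\hat\Sigma-\Sigma)\Omega\hat\Sigma'+\Sigma\Omega(\hat\Sigma'-\Sigma),
$$
the matrix $\hat\Sigma-\hat\Sigma\Omega\hat\Sigma'$ estimates $\Sigma-\Sigma\Omega\Sigma$ within $\xi=C(sp\log p)^{1/2}/M$ in $|\cdot|_s$, with probability at least $1-C/p$.

Start from $\Omega_0=0$. At step $l$, estimate $F_l=\Sigma-\Sigma\Omega_l\Sigma$ in this way by $\hat F_l$. Let $H_l$ minimize $|\hat F_l-H|_s$ over $\|H\|\le2^{1-l}$, and set $\Omega_{l+1}=\Omega_l+H_l$. Then $\|\Omega_l\|\le4$ for every $l$, and all $L$ estimates are accurate with probability tending to one.

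On that event, we claim that $F_l$ is within $2l\xi$, in $|\cdot|_s$, of a matrix of operator norm at most $2^{1-l}$. This is clear for $l=0$. If it holds at $l$, then $|F_l-H_l|_s\le2(l+1)\xi$, and
$$
F_{l+1}=(F_l-H_l)+(H_l-\Sigma H_l\Sigma).
$$
Because $\|\Sigma-I\|\le1/5$, the last matrix has norm at most $(2/5+1/25)\|H_l\|\le2^{-l}$. This proves the claim. Hence $|F_L|_s\le2/p+2L\xi$, and (B.9) with $\Omega=\Omega_L$ proves (c). □
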